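# The optimal rate of periodic first-order algorithms: Widom's factor is paid in every cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Chen, Jovanović and Georgiou proved that periodic scheduling cannot accelerate the heavy-ball method on quadratics whose spectrum may fill an interval, and they found the best rate of time-invariant implicit methods. We extend both results to every spectral set with finitely many nondegenerate components, every period $n$ and every schedule of implicit steps, for algorithms with arbitrary finite memory. Up to a factor $1+O(\log n/n)$, the best contraction per cycle is a Green's function term multiplied by the value of Widom's extremal problem. The formula is exact when that value is one. For real spectra its relative error is exponentially small away from a null set of parameters. It follows that periodic scheduling helps if and only if the spectral set is disconnected, and that period $n$ suffices for the best explicit rate if and only if the harmonic measures of all components are multiples of $1/n$. We also solve the corresponding periodic gain margin problem.

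## 1. Introduction

Choosing a first-order algorithm for a class of quadratics amounts to choosing a controller for a plant with an uncertain gain, namely an eigenvalue of the Hessian. In this way Tannenbaum's gain margin theory [3] explains the optimality of Polyak's heavy-ball method [2]; see [4] and [1]. Wu, Chen, Jovanović and Georgiou [1] went two steps further for spectra in an interval $[\mu,\ell]$. They showed that periodic control, which can enlarge gain margins [5], gives no faster algorithm [1, Proposition 2]. They also computed the best time-invariant rate for an implicit step of a given size [1, Theorem 5].

Suppose instead that the spectrum is confined to a general set $K$. No explicit linear method beats $\rho_\infty=e^{-g(0,\infty)}$, where $g$ is the Green's function of the complement of $K$ [6, 7]. Stationary methods approach this rate when $K$ is connected [6, 8]. When $K$ has gaps, cyclical step sizes are known to be useful [9, 10].

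The closest work is that of Goujaud, Scieur, Dieuleveut, Taylor and Pedregosa [9]. They optimize the $n$-periodic heavy-ball method on real sets, and show that it reaches $\rho_\infty$ on suitable polynomial preimages of an interval. Their rate is a function of the least norm on $K$ of a residual polynomial of degree $n$. Christiansen, Simon and Zinchenko [12] expressed the asymptotics of this norm through an extremal problem of Widom [11]. Together, these results show that the cyclical heavy-ball method loses a bounded factor against $\rho_\infty^n$ in each cycle. We call it *Widom's factor*.

Could another algorithm of the same period avoid this loss? Polynomial approximation does not decide the question, since over many cycles it charges Widom's factor only once. Moreover, additional memory does improve on the heavy-ball structure (Remark 1).

Our main result, Theorem 3, shows that every periodic algorithm pays Widom's factor in every cycle, up to an error that vanishes as the period grows. A matching upper bound holds at every period. The theorem allows complex spectra and arbitrary schedules of implicit steps, and on an interval it reduces to one exact formula containing both conclusions of [1] about algorithms. The obstruction behind it is an integrality constraint, which is absent when $K$ is connected.

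Section 2 reviews Widom's problem, and Section 3 states the main theorem and its consequences. Section 4 constructs the algorithms, and Section 5 proves the lower bound. Section 6 returns to the gain margin problem, and Section 7 lists what remains open. Two proofs are deferred to the appendices.

### Notation and Preliminaries

We write $\overline{\mathbb C}$ for the Riemann sphere, $\mathbb D$ for the open unit disc, $\operatorname{spr}$ for the spectral radius, and $\mathbb T^m=\mathbb R^m/\mathbb Z^m$. The mass of a positive measure $\sigma$ is $\|\sigma\|$.

Throughout, $K\subset\mathbb C\setminus(-\infty,0]$ is compact and symmetric about the real axis. It has components $K_0,\dots,K_m$, none of them a point, and $\Omega=\overline{\mathbb C}\setminus K$ is connected. The *real case* is
$$K_j=[\mu_j,\ell_j],\qquad 0<\mu_0<\ell_0<\mu_1<\dots<\ell_m.$$

The Green's function of $\Omega$ is $g(\lambda,\zeta)$. The harmonic measure $\omega_j$ is the harmonic function on $\Omega$ with boundary values $1$ on $K_j$ and $0$ on the other components. We put $\omega=(\omega_1,\dots,\omega_m)$. These functions extend continuously to $K$, where $g=0$ and $\omega\in\mathbb Z^m$.

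Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $K$ and may change from line to line. For standard potential theory we refer to [14].

## 2. Widom's extremal problem

The material of this section is classical [11–13]. We include short proofs in the form needed later.

A multivalued holomorphic function $F$ on $\Omega$ has *character* $\alpha\in\mathbb T^m$ if continuation once counterclockwise around $K_j$ multiplies it by $e^{-2\pi i\alpha_j}$, for $j=1,\dots,m$. Its modulus is then single-valued. With a tilde denoting the harmonic conjugate, the function
$$B_\zeta=\exp\bigl(-g(\cdot,\zeta)-i\tilde g(\cdot,\zeta)\bigr)$$
has modulus less than one, a simple zero at $\zeta$, and character $\omega(\zeta)$.

> *Widom's extremal problem.* For $\alpha\in\mathbb T^m$, determine
> $$\Lambda(\alpha)=\inf\bigl\{-\log|F(0)| : F\text{ has character }\alpha,\ |F|\le1\text{ on }\Omega\bigr\}.$$

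Widom's factor is $e^{\Lambda(\alpha)}$. If $K$ is connected, then $m=0$ and $\Lambda=0$.

### 2.1 Basic properties

**Lemma 1.** *The function $\Lambda$ is subadditive and Lipschitz, and it vanishes exactly at $\alpha=0$. Moreover, $\Lambda(\omega(\zeta))\le g(0,\zeta)$ for $\zeta\in\Omega$.*

*Proof.* Multiplying admissible functions gives subadditivity, and $F=B_\zeta$ gives the last inequality.

For $a\in\mathbb R^m$, the harmonic function $H=a\cdot\omega+\|a\|_\infty$ is nonnegative. The character of $e^{-H-i\tilde H}$ is obtained by applying the period matrix of the $\omega_j$ to $a$, and this matrix is invertible [15, Chapter 15]. Hence $\Lambda(\alpha)\le C\operatorname{dist}(\alpha,0)$. By subadditivity, $\Lambda$ is Lipschitz.

If $\Lambda(\alpha)=0$, Montel's theorem on the universal cover gives an admissible $F$ with $|F(0)|=1$. Then $F$ is constant, so $\alpha=0$. ∎

We write $\Lambda_{\max}=\max\Lambda$.

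### 2.2 Solution in the real case

**Lemma 2.** *In the real case, every $\alpha\in\mathbb T^m$ can be written as $\sum_{j=1}^m\omega(\zeta_j)$ with $\zeta_j\in[\ell_{j-1},\mu_j]$. For any such representation,*
$$\Lambda(\alpha)=\sum_{j=1}^m g(0,\zeta_j).\tag{1}$$

*Proof.* Identify the two endpoints of each gap. Then $\sum_j\omega(\zeta_j)$ defines a continuous map between $m$-tori. In homology it sends the $j$-th circle to $e_j-e_{j-1}$, where $e_1,\dots,e_m$ is the standard basis and $e_0=0$. It therefore has degree $\pm1$ and is onto.

Put $B=\prod_jB_{\zeta_j}$, with $B_\zeta=1$ for $\zeta\in K$. This function is admissible, which gives "$\le$" in (1). For the converse, consider
$$\Psi(\lambda)=\frac{\prod_{j=1}^m(\lambda-\zeta_j)}{\sqrt{\prod_{j=0}^m(\lambda-\mu_j)(\lambda-\ell_j)}},\qquad \Psi(\lambda)\sim\frac1\lambda\ \text{ at }\infty.$$
Its boundary values on $K$ are $\Psi(x\pm i0)=\mp i|\Psi(x)|$.

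If $F$ is admissible, then $\Psi F/B$ is single-valued and holomorphic on $\Omega$, and it vanishes at infinity. Also $\limsup|F/B|\le1$ at $K$. Cauchy's formula on contours shrinking to $K$, applied to $\Psi F/B$ and to $\Psi$, gives
$$\Bigl|\frac{\Psi(0)F(0)}{B(0)}\Bigr|\le\frac1\pi\int_K\frac{|\Psi(x)|}{x}\,dx=|\Psi(0)|.$$
Thus $|F(0)|\le|B(0)|$. ∎

Let $\mathcal O\subset\mathbb T^m$ be the set of characters obtained with every $\zeta_j$ in the open gap. Its complement is covered by finitely many smooth images of lower-dimensional cubes, so $\mathcal O$ has full measure. Appendix A shows that it is open. For two intervals, $\mathcal O=\mathbb T\setminus\{0\}$.

## 3. First-order optimization: the optimal rate at a given period

### 3.1 Periodic algorithms as feedback systems

Let $f(x)=\frac12x^{\mathsf T}Qx-q^{\mathsf T}x$ on $\mathbb R^d$, with $\operatorname{spec}(Q)\subset K$ and minimizer $x^\star$. For nonreal $K$, read $\nabla f(x)$ as the residual $Qx-q$ of a real linear system with solution $x^\star$.

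An *$n$-periodic algorithm* is a recursion
$$\begin{aligned}\xi[t+1]&=(A_t\otimes I_d)\,\xi[t]-b_t\otimes\nabla f(x[t]),\\ x[t]&=(c_t^{\mathsf T}\otimes I_d)\,\xi[t]-\delta_t\nabla f(x[t]),\end{aligned}\tag{2}$$
with real $n$-periodic coefficients and a state of any finite dimension. The numbers $\delta_t\ge0$ are the feedthrough gains. Step $t$ is explicit if $\delta_t=0$, and it is a proximal step otherwise.

We require an accumulator, as in [1, Proposition 3]. That is, there is an $n$-periodic sequence of vectors $\phi_t$ with $A_t\phi_t=\phi_{t+1}$ and $c_t^{\mathsf T}\phi_t=1$.

Along an eigenvector of $Q$ with eigenvalue $\lambda$, one cycle multiplies the error $\xi[t]-\phi_t\otimes x^\star$ by
$$M(\lambda)=M_n(\lambda)\cdots M_1(\lambda),\qquad M_t(\lambda)=A_t-\frac{\lambda}{1+\delta_t\lambda}\,b_tc_t^{\mathsf T}.$$
The worst asymptotic rate per step, over all $Q$ and all initial states, is therefore
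$$\rho=\max_{\lambda\in K}\operatorname{spr}(M(\lambda))^{1/n}.$$
Let $\rho_n(\delta)$ be the infimum of $\rho$ over all algorithms (2) with prescribed $\delta=(\delta_1,\dots,\delta_n)$. For explicit algorithms we write $\rho_n=\rho_n(0)$.

Set $s_i=-1/\delta_i$, with $s_i=\infty$ if $\delta_i=0$, and define
$$U=\sum_{i=1}^ng(\cdot,s_i),\qquad \alpha=\sum_{i=1}^n\omega(s_i)\in\mathbb T^m.$$
We also need the space
$$\mathcal R=\Bigl\{\frac{p(\lambda)}{\prod_i(1+\delta_i\lambda)}:\deg p\le n\Bigr\}.$$
It consists of the rational functions whose poles, counted with multiplicity, are among $s_1,\dots,s_n$. Every algorithm satisfies
$$1\in\operatorname{spec}M(0),\qquad \det(I-wM(\cdot))\in\mathcal R\quad\text{for all }w\in\mathbb C.\tag{3}$$
The first property follows from the accumulator. For the second, each scalar $\lambda/(1+\delta_t\lambda)$ enters $M$ through a term of rank at most one. The determinant is thus affine in each of these $n$ scalars separately.

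### 3.2 The main theorem

**Theorem 3.** *For $n\ge1$ and $\delta\in[0,\infty)^n$, define $L$ by*
$$\rho_n(\delta)^n=e^{-U(0)+L}.$$

*(i) With a constant $C$ depending only on $K$,*
$$\frac{\Lambda(\alpha)}{1+C\log(2n)/n}\ \le\ L\ \le\ \Lambda(\alpha).\tag{4}$$
*In particular, $L=0$ if and only if $\sum_i\omega(s_i)\in\mathbb Z^m$.*

*(ii) In the real case, for each compact $\mathcal A\subset\mathcal O$ there are $C,c>0$, depending only on $K$ and $\mathcal A$, such that*
$$\Lambda(\alpha)-Ce^{-cn}\le L\le\Lambda(\alpha)\qquad\text{whenever }\alpha\in\mathcal A.$$

The constants depend neither on the feedthrough gains nor on the memory of the algorithm. Part (i) is proved in Sections 4 and 5, and part (ii) in Appendix A.

### 3.3 Consequences

**Corollary 4.**

*(a) If $K=[\mu,\ell]$ and $\kappa=\ell/\mu$, then*
$$\rho_n(\delta)^n=\prod_{i=1}^n\frac{\sqrt{\kappa+\ell\delta_i}-\sqrt{1+\ell\delta_i}}{\sqrt{\kappa+\ell\delta_i}+\sqrt{1+\ell\delta_i}}.$$

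*(b) We have $\rho_n\ge\rho_\infty$, with equality if and only if $n\omega(\infty)\in\mathbb Z^m$. Some period satisfies $\rho_n<\rho_1$ if and only if $K$ is disconnected.*

*(c) In the real case, let $\varepsilon_n=\min\{\max_K|p|:\deg p\le n,\ p(0)=1\}$. Then $\rho_n^n/\varepsilon_n\to1/2$.*

*Proof.* (a) Here $\Lambda=0$. The function $\sqrt{(\lambda-\ell)/(\lambda-\mu)}$ maps $\Omega$ onto the right half-plane. It sends $0$ to $\sqrt\kappa$ and $s_i$ to $\sqrt{(1+\ell\delta_i)/(1+\mu\delta_i)}$. Hence $e^{-g(0,s_i)}$ is the $i$-th factor.

(b) The first claim is Theorem 3(i). If $m=0$, it gives $\rho_n=\rho_\infty$ for all $n$. If $m\ge1$, then $0<\omega_1(\infty)<1$, so $\rho_1>\rho_\infty$. On the other hand, $\rho_n\to\rho_\infty$ because $\Lambda$ is bounded.

(c) For finite unions of intervals, [12, Theorem 1.1] states that
$$e^{ng(0,\infty)}\varepsilon_n-2e^{\Lambda(n\omega(\infty))}\to0.$$
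Combine this with (4). ∎

Part (a) with $n=1$ is the rate in [1, Theorem 5]. With $\delta=0$ it is the conclusion of [1] that periodic algorithms cannot beat the heavy-ball method.

In part (c), $\varepsilon_n$ is the contraction of the best linear method that restarts every $n$ steps. Memory carried between long cycles thus gains a factor of two per cycle, and no more. The cyclical heavy-ball contraction in [9] is $\varepsilon_n/(1+\sqrt{1-\varepsilon_n^2})$. Its ratio to the best contraction of any explicit $n$-periodic algorithm therefore tends to one.

*Example.* Let $K=[1,2]\cup[8,9]$. By symmetry, $\omega_1(\infty)=\omega_1(5)=1/2$. The map $(\lambda-5)^2$ sends $\Omega$ two-to-one onto the complement of $[9,16]$, which gives $e^{2g(0,\infty)}=7$ and $e^{2g(0,5)}=25/7$. By Lemma 2 and Theorem 3,
$$\rho_n^n=\begin{cases}7^{-n/2},&n\text{ even},\\[2pt] \dfrac5{\sqrt7}\,7^{-n/2}\bigl(1+O(e^{-cn})\bigr),&n\text{ odd}.\end{cases}$$
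The error term cannot be dropped for all $n$, since Polyak's method on $[1,9]$ gives $\rho_1\le1/2<5/7$.

## 4. Synthesis of periodic algorithms

We first turn a competitor in Widom's problem into a characteristic polynomial, using a Wiener–Hopf factorization. We then realize this polynomial by an algorithm.

**Lemma 5.** *Let $e^{\Lambda(\alpha)-U(0)}<\beta<1$. There are real functions $R_1,\dots,R_N\in\mathcal R$ such that*
$$Y(\lambda,w)=1-\sum_{l=1}^NR_l(\lambda)w^l$$
*has no zero on $K\times\overline{\mathbb D}$ and satisfies $Y(0,\beta)=0$.*

*Proof.* Take a nearly extremal $F$ of character $\alpha$ and put $\Phi=F/\prod_iB_{s_i}$. This function is single-valued and meromorphic on $\Omega$, and $|\Phi|\le e^U$. After a rotation, $\Phi(0)>1/\beta$. Averaging $\Phi(\lambda)$ with $\overline{\Phi(\bar\lambda)}$ preserves these properties, so we may assume that $\Phi$ is real.

Put $r=1/(\beta\Phi(0))<1$. Choose a regular value $\epsilon>0$ of $U$ with $r<e^{-\epsilon}$ and $\epsilon<\min\{U(0),U(\infty)\}$. Then $V=\{U<\epsilon\}$ is a bounded symmetric neighborhood of $K$ with smooth boundary. For $|w|<e^{-\epsilon}/r$ we have $|rw\Phi|<1$ on $\partial V$. Using the principal logarithm, define
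$$J(\lambda,w)=\frac1{2\pi i}\int_{\partial V}\frac{\log(1-rw\Phi(\zeta))}{\zeta-\lambda}\,d\zeta,\qquad X(\lambda,w)=\begin{cases}e^{J(\lambda,w)},&\lambda\in V,\\ (1-rw\Phi(\lambda))\,e^{J(\lambda,w)},&\lambda\notin\overline V.\end{cases}$$

By the jump formula for Cauchy integrals, the two expressions continue each other across $\partial V$. Thus $X(\cdot,w)$ is meromorphic on the sphere, with poles among those of $\Phi$, and so it lies in $\mathcal R$.

The function $X$ is holomorphic in $w$ near $\overline{\mathbb D}$, and by symmetry its Taylor coefficients are real elements of $\mathcal R$. It has no zero on $K\times\overline{\mathbb D}$, and it satisfies $X(\cdot,0)=1$ and $X(0,\beta)=0$.

Let $X_N$ be its Taylor polynomial of degree $N$ in $w$, and put
$$Y=X_N-(w/\beta)X_N(0,\beta).$$
As $N\to\infty$, this converges to $X$ uniformly on $K\times\overline{\mathbb D}$. It has the required properties for large $N$. ∎

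*Proof of the upper bound in (4).* The choice $A_t=c_t=1$, $b_t=0$ has rate one. It is therefore enough to achieve $\rho^n\le\beta$ for each $\beta$ as in Lemma 5.

In cycle $k$, start from a stored point $\bar x[k]$ and compute
$$\begin{aligned}x_1[k]&=\bar x[k]-\delta_1\nabla f(x_1[k]),\\ x_i[k]&=x_{i-1}[k]-\nabla f(x_{i-1}[k])-\delta_i\nabla f(x_i[k]),\qquad i=2,\dots,n.\end{aligned}$$
Then $\nabla f(x_i[k])=\psi_i(Q)(\bar x[k]-x^\star)$, where
$$\psi_i(\lambda)=\frac{\lambda(1-\lambda)^{i-1}}{\prod_{j\le i}(1+\delta_j\lambda)}\in\mathcal R.$$
The $\psi_i$ vanish at $0$ and have distinct orders of vanishing at $1$. Hence $1,\psi_1,\dots,\psi_n$ is a basis of $\mathcal R$. Expand $\beta^lR_l=r_{l0}+\sum_ir_{li}\psi_i$, and update the stored point by
$$\bar x[k]=\sum_{l=1}^N\Bigl(r_{l0}\,\bar x[k-l]+\sum_{i=1}^nr_{li}\nabla f(x_i[k-l])\Bigr).$$

This scheme has the form (2), with a state that stores finitely many past points and gradients. Since $Y(0,\beta)=0$, we have $\sum_lr_{l0}=1$. The accumulator condition therefore holds, with ones in the point registers and zeros in the gradient registers.

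Once the initial contents of the registers have been overwritten, the error $e[k]=\bar x[k]-x^\star$ obeys
$$e[k]=\sum_l\beta^lR_l(Q)\,e[k-l],$$
and finitely many of its values determine the state error. Every nonzero eigenvalue $z$ of $M(\lambda)$ thus satisfies $Y(\lambda,\beta/z)=0$. For $\lambda\in K$ this forces $|z|<\beta$. ∎

**Remark 1.** At a fixed period, long memory can beat the heavy-ball structure. Take the real case with $m\ge1$, $n=1$ and $\delta=0$. Write the real universal covering $\mathbb D\to\Omega$ that sends $0$ to $\infty$ as $F_1/F_2$, where $F_1,F_2$ are real and holomorphic, have no common zero, and $F_1(0)=1$.

Lift the real Riemann map onto $\overline{\mathbb C}\setminus[\mu_0,\ell_m]$ through this covering. By Schwarz's lemma, $F_1$ has a real zero of modulus strictly below Polyak's rate for $[\mu_0,\ell_m]$. Rescaling $w$ in $F_1(w)-\lambda F_2(w)$ and truncating as above gives a strictly faster time-invariant algorithm. ◇

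## 5. The obstruction at a fixed period

Fix an algorithm (2) and a number $\gamma>\rho$. We represent its loss against $e^{-U(0)}$ as the potential of a measure. This measure splits into clusters of integer mass, each either small or close to the boundary. Collapsing the clusters gives a competitor in Widom's problem.

### 5.1 A potential with integer charges

Let $S=\{s_1,\dots,s_n\}$. For $\lambda\notin S$, let $z_1(\lambda),z_2(\lambda),\dots$ be the eigenvalues of $\gamma^{-n}M(\lambda)$ in order of decreasing modulus. Put
$$v=\log^+|z_1|,\qquad u=\sum_j\log^+|z_j|=\frac1{2\pi}\int_0^{2\pi}\log\bigl|\det(I-e^{i\theta}\gamma^{-n}M)\bigr|\,d\theta.$$
Both functions are continuous off $S$ and vanish near $K$. They are also subharmonic off $S$. For $u$ this follows from the displayed form of Jensen's formula, and for $v$ from Vesentini's theorem [14, Section 6.4].

We first argue as in the Bernstein–Walsh inequality. By (3), $u-U$ is bounded above near $S$, so it extends subharmonically to $\Omega$. It equals $-U<0$ near the boundary. The maximum principle gives
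$$v\le u<U\quad\text{on }\Omega\setminus S.\tag{5}$$

Consequently $D=U-v$ extends to a positive superharmonic function on $\Omega$, which equals $U$ near the boundary. By the Riesz decomposition,
$$D(\lambda)=\int g(\lambda,\zeta)\,d\nu(\zeta)$$
for a finite positive measure $\nu$ with compact support in $\Omega$. Since $M(0)$ has the eigenvalue $1$,
$$0<D(0)\le U(0)+n\log\gamma.\tag{6}$$

The rest of the argument is conformally invariant. By Koebe's theorem [15, Chapter 15], we may identify $\Omega$ with a bounded domain whose boundary consists of $m+1$ disjoint circles. Points, including $0$ and the $s_i$, keep their names. Define the compact set
$$\mathcal B=\partial\Omega\cup S\cup\{\lambda\in\Omega\setminus S:D(\lambda)\ge U(\lambda)/2\}.$$

**Lemma 6.** *The measure $\nu$ is supported in $\mathcal B$, and $\int\omega\,d\nu=\sum_i\omega(s_i)$. If $E$ is relatively open and closed in $\mathcal B$, then $\nu(E)$ is an integer.*

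*Proof.* On $\Omega\setminus\mathcal B$ we have $v>U/2>u/2$, so $|z_1|>\max\{1,|z_2|\}$. There $z_1$ is a simple, strictly dominant eigenvalue, hence a single-valued holomorphic function without zeros. Thus $v=\log|z_1|$ and $D$ are harmonic there. This proves the claim about the support.

Let $\nu_0$ be the counting measure of the list $s_1,\dots,s_n$. As distributions,
$$\Delta v=2\pi(\nu-\nu_0).$$
Since $v$ has compact support in $\Omega$ and $\omega$ is harmonic, $\int\omega\,d(\nu-\nu_0)=0$.

Finally, choose a smooth function equal to $1$ near $E$ and to $0$ near $\mathcal B\setminus E$. Let $W$ be the part of $\Omega$ where it exceeds a regular value in $(0,1)$. Then $\Gamma=\partial W\cap\Omega$ is a finite union of smooth closed curves in $\Omega\setminus\mathcal B$. Since $v$ vanishes near $\partial\Omega$, the flux formula gives
$$\nu(E)-\nu_0(E)=\frac1{2\pi}\int_\Gamma d\arg z_1\in\mathbb Z.\qquad∎$$

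### 5.2 The clusters are small

Let $h(\zeta)=\operatorname{dist}(\zeta,\partial\Omega)$. We use two standard estimates, valid for $\lambda,\zeta\in\Omega$ and for $s$ in the compact arc corresponding to $[-\infty,0]$:
$$g(\zeta,s)\ge c\,h(\zeta),\qquad g(\lambda,\zeta)\le\log\Bigl(1+\frac{Ch(\zeta)}{|\lambda-\zeta|}\Bigr).\tag{7}$$
The first follows from positivity on compact sets and the maximum principle in an annulus along each circle. For the second, let the circle nearest to $\zeta$ have radius $R$, and take its center as origin. Comparison with the side of that circle containing $\Omega$ gives
$$e^{g(\lambda,\zeta)}\le\frac{|R^2-\bar\zeta\lambda|}{R|\lambda-\zeta|}\le\frac{|\zeta|}R+\frac{\bigl|R^2-|\zeta|^2\bigr|}{R|\lambda-\zeta|}.$$
This implies the estimate because $\Omega$ is bounded.

The first estimate, with $s=0$, yields
$$\int h\,d\nu\le CD(0).\tag{8}$$

The next proof uses circular projection, as in Beurling's estimates of harmonic measure.

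**Lemma 7.** *There is $C_1$, depending only on $K$, with the following property. Let $0<\eta\le1/4$ and $\zeta_0\in\mathcal B$, and suppose that*
$$n\,h(\zeta_0)^2>C_1D(0)\log(1/\eta).$$
*Then the component of $\mathcal B$ containing $\zeta_0$ lies in the disc $|\zeta-\zeta_0|<\eta h(\zeta_0)$.*

*Proof.* Put $h_0=h(\zeta_0)$ and suppose that the component leaves the disc. It then meets every circle $|\lambda-\zeta_0|=r$ with $0<r<\eta h_0$. For all but finitely many $r$, the meeting point is outside $S$, and there $D\ge U/2\ge cnh_0$. Apply the second estimate in (7) and average over $r$:
$$cnh_0\le\int k\,d\nu,\qquad k(\zeta)=\frac1{\eta h_0}\int_0^{\eta h_0}\log\Bigl(1+\frac{Ch(\zeta)}{\bigl||\zeta-\zeta_0|-r\bigr|}\Bigr)dr.$$

If $|\zeta-\zeta_0|\ge h_0/2$, the denominator is at least $h_0/4$, so $k(\zeta)\le Ch(\zeta)/h_0$. Otherwise $h_0/2\le h(\zeta)\le3h_0/2$, and
$$k(\zeta)\le\frac2{\eta h_0}\int_0^{\eta h_0/2}\log\Bigl(1+\frac{Ch_0}r\Bigr)dr\le C\log(1/\eta).$$
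In both cases $k(\zeta)\le C\log(1/\eta)\,h(\zeta)/h_0$. By (8), $nh_0^2\le CD(0)\log(1/\eta)$. This is a contradiction if $C_1$ is large enough. ∎

### 5.3 Collapsing the clusters

Fix $\tau_0>0$ so small that $\{h\le2\tau_0\}$ consists of disjoint annular collars that avoid the point $0$. Let $\zeta$ lie in the collar of the circle with center $a$ and radius $R$. Write $\zeta^*$ for its radial projection onto that circle, and put
$$\hat h(\zeta)=R\,\bigl|\log(|\zeta-a|/R)\bigr|.$$
This is comparable to $h(\zeta)$.

Let $\dot\omega$ and $\dot g$ be the inward normal derivatives of $\omega$ and $g(0,\cdot)$ on $\partial\Omega$. By Schwarz reflection, $\omega(\zeta)-\omega(\zeta^*)$ and $g(0,\zeta)$ extend to smooth odd functions of $\hat h$. Hence
$$\omega(\zeta)=\omega(\zeta^*)+\hat h\,\dot\omega(\zeta^*)+O(\hat h^3),\qquad g(0,\zeta)=\hat h\,\dot g(\zeta^*)+O(\hat h^3).\tag{9}$$
Here $\omega(\zeta^*)\in\mathbb Z^m$ is constant on each circle.

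For every finite positive measure $\sigma$ on $\partial\Omega$,
$$\Lambda\Bigl(\int\dot\omega\,d\sigma\Bigr)\le\int\dot g\,d\sigma.\tag{10}$$
Indeed, suppose first that $\sigma$ is a point mass at $\zeta^*$. Take the point $\zeta$ above $\zeta^*$ with $\hat h=\|\sigma\|/j$, where $j$ is a large integer. Lemma 1 gives $\Lambda(j\omega(\zeta))\le jg(0,\zeta)$, and (10) follows from (9) as $j\to\infty$. Subadditivity extends (10) to finite sums of point masses, and continuity extends it to all $\sigma$.

**Proposition 8.** *Let $0<\tau\le\tau_0$ and $0<\eta\le1/4$ satisfy $n\tau^2>C_1D(0)\log(1/\eta)$. Then there is a positive measure $\sigma$ on $\partial\Omega$ with $\|\sigma\|\le CD(0)$ and*
$$\Lambda\Bigl(\alpha-\int\dot\omega\,d\sigma\Bigr)+\int\dot g\,d\sigma\le(1+C\eta)D(0)+C\tau^2\|\sigma\|.\tag{11}$$

*Proof.* By Lemma 7, each component of $\mathcal B$ lies either in one collar of $\{h<\tau\}$ or in a disc $|\zeta-\zeta_0|<\eta h(\zeta_0)$. In a compact metric space, every neighborhood of a component contains an open and closed neighborhood of it. Take a finite subcover by such sets and make it disjoint. This partitions $\mathcal B$ into open and closed pieces $E$, each assigned to one collar or one disc that contains it. By Lemma 6, every $\nu(E)$ is an integer.

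For a disc piece with $\nu(E)>0$, let $\zeta_E$ minimize $g(0,\cdot)$ on $E$. Since $\omega$ has bounded gradient,
$$\int_E\omega\,d\nu=\nu(E)\,\omega(\zeta_E)+O\Bigl(\eta\int_Eh\,d\nu\Bigr).$$
Since $\nu(E)$ is an integer, Lemma 1 gives
$$\Lambda\bigl(\nu(E)\,\omega(\zeta_E)\bigr)\le\nu(E)\,g(0,\zeta_E)\le\int_Eg(0,\cdot)\,d\nu.$$

Let $E_\partial$ be the union of the collar pieces. Define $\sigma$ as the image of the measure $\hat h\,d\nu|_{E_\partial}$ under $\zeta\mapsto\zeta^*$. Then $\|\sigma\|\le CD(0)$ by (8). On each collar piece, the constant term of $\omega$ in (9) integrates to an integer vector. Therefore
$$\begin{aligned}\int_{E_\partial}\omega\,d\nu&\equiv\int\dot\omega\,d\sigma+O(\tau^2\|\sigma\|)\pmod{\mathbb Z^m},\\ \int_{E_\partial}g(0,\cdot)\,d\nu&=\int\dot g\,d\sigma+O(\tau^2\|\sigma\|).\end{aligned}\tag{12}$$

Summing over the pieces, and using Lemma 6 and (8), we obtain
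$$\alpha-\int\dot\omega\,d\sigma\equiv\sum_{\text{disc pieces}}\nu(E)\,\omega(\zeta_E)+O\bigl(\eta D(0)+\tau^2\|\sigma\|\bigr).$$
Since $\Lambda$ is subadditive and Lipschitz,
$$\Lambda\Bigl(\alpha-\int\dot\omega\,d\sigma\Bigr)\le\int_{\mathcal B\setminus E_\partial}g(0,\cdot)\,d\nu+C\eta D(0)+C\tau^2\|\sigma\|.$$
Adding the second line of (12) gives (11). ∎

*Proof of the lower bound in (4).* We claim that
$$\Lambda(\alpha)\le\bigl(1+C\log(2n)/n\bigr)D(0).\tag{13}$$
We may assume $D(0)\le\Lambda_{\max}$, since otherwise (13) is immediate. Put $\epsilon=D(0)/n$. Fix $\epsilon_0\in(0,1/4]$, depending only on $K$, with $2C_1\epsilon_0\log(1/\epsilon_0)\le\tau_0^2$.

If $\epsilon\ge\epsilon_0$, then $\Lambda(\alpha)\le\Lambda_{\max}D(0)/(n\epsilon_0)$, which implies (13).

If $\epsilon<\epsilon_0$, apply Proposition 8 with $\eta=\epsilon$ and $\tau^2=2C_1\epsilon\log(1/\epsilon)$. By (10) and subadditivity, the left side of (11) is at least $\Lambda(\alpha)$. Thus
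$$\Lambda(\alpha)\le\bigl(1+C\epsilon\log(1/\epsilon)\bigr)D(0).$$
Moreover,
$$n\epsilon\log(1/\epsilon)=D(0)\log n+D(0)\log\frac1{D(0)}\le\Lambda_{\max}\log n+1.$$
This proves (13).

Now combine (13) with (6), let $\gamma\downarrow\rho$, and take the infimum over algorithms. This gives the lower bound in (4). The last assertion of Theorem 3(i) follows from Lemma 1. ∎

## 6. The gain margin problem for general gain sets

The same tools apply to plants with several unstable poles. Let $P$ be a real rational, strictly causal scalar plant. Let $p_1,\dots,p_r$, with $r\ge1$, be its poles in $|z|\ge1$, counted with multiplicity, and put $\mathcal H=\sum_i\log|p_i|$. Controllers are real, linear, causal and finite-dimensional. We say that a controller *stabilizes $KP$* if it internally stabilizes $\lambda P$ for every $\lambda\in K$.

**Theorem 9.** *If a periodic controller stabilizes $KP$, then $\mathcal H<g(0,\infty)$.*

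*Conversely, let $P$ have relative degree one and no finite zero in $|z|\ge1$. Suppose that distinct $p_i$ have distinct $n$-th powers and that*
$$n\bigl(g(0,\infty)-\mathcal H\bigr)>\Lambda(n\omega(\infty)).\tag{14}$$
*Then an $n$-periodic controller stabilizes $KP$.*

*Proof.* The proof is given in Appendix B. ∎

If $\mathcal H<g(0,\infty)$, every large prime $n$ meets both conditions. For the plants in the converse, this inequality is therefore necessary and sufficient for periodic stabilization.

When $K$ is connected, $n=1$ already works, so periodic control gains nothing. For a real interval this recovers the margin in [1, Proposition 2]. The same conclusion now holds for phase margins and for other connected sets of complex gains. When $K$ is disconnected, (14) gives a sufficient period.

In [1], tracking a minimizer with $r$ modes on the unit circle at rate $\gamma$ is reduced to a plant of this type with $\mathcal H=r\log(1/\gamma)$. Under that reduction, the infimum of the periodic tracking rates on $K$ is $\rho_\infty^{1/r}$.

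## 7. Epilogue

Two constraints limit a periodic algorithm. Causality, which was identified as the obstruction in [1], gives the term $U(0)$. The integrality of winding numbers gives the term $\Lambda(\alpha)$, and additional memory can recover only a vanishing fraction of it as the period grows.

We have not determined $\rho_n(\delta)$ exactly at a fixed $n$ when $\alpha\ne0$. Nor do we claim that the period in (14) is asymptotically sharp for several unstable poles. Finally, our rates are asymptotic infima, and the synthesis does not optimize memory or transient behavior.

## Appendix A: Proof of Theorem 3(ii)

We may assume $m\ge1$. We first show that $\mathcal O$ is open, that $\Lambda$ is smooth on it, and that
$$\nabla\Lambda(\alpha)\cdot\dot\omega<\dot g\quad\text{on }\partial\Omega,\qquad\alpha\in\mathcal O.\tag{15}$$
Normal derivatives are taken in the circular model, and primes denote derivatives along the gaps. By conjugation symmetry, a real linear combination of $g(0,\cdot)$ and the $\omega_j$ has a critical point wherever its derivative along a gap vanishes.

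Let $\alpha=\sum_j\omega(\zeta_j)$ with each $\zeta_j$ in the open gap. The Schottky double of $\Omega$ has genus $m$. For $a\in\mathbb R^m\setminus\{0\}$, the differential $\partial(a\cdot\omega)$ extends by reflection to a nonzero holomorphic differential on the double. It has $2m-2$ zeros, so it cannot vanish at all the $\zeta_j$ and their reflections.

The vectors $\omega'(\zeta_j)$ are therefore linearly independent. By the inverse function theorem and (1), $\mathcal O$ is open and $\Lambda$ is smooth on it.

Put $H=g(0,\cdot)-\nabla\Lambda(\alpha)\cdot\omega$. Differentiating (1) gives $H'(\zeta_j)=0$ for every $j$. On the double, $\partial H$ has two simple poles and hence $2m$ zeros. These are the $\zeta_j$ and their reflections, so none lies on $\partial\Omega$. Since $H$ is constant on each boundary circle, its normal derivative never vanishes.

By (10) and subadditivity, $\Lambda(\alpha+t\dot\omega)\le\Lambda(\alpha)+t\dot g$ for $t\ge0$ at each boundary point. The normal derivative of $H$ is thus nonnegative, and (15) follows.

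From now on, constants may also depend on $\mathcal A$. By compactness, there is $c_0>0$ such that $\nabla\Lambda\cdot\dot\omega\le\dot g-c_0$ throughout a neighborhood of $\mathcal A$.

Return to the setting of Section 5, with $\alpha\in\mathcal A$. As before, we may assume $D(0)\le\Lambda_{\max}$. Every measure $\sigma$ given by Proposition 8 then has mass at most $C\Lambda_{\max}$. Hence there is a fixed $\vartheta\in(0,1)$ such that the segment from $\alpha$ to $\alpha-\vartheta\int\dot\omega\,d\sigma$ stays in that neighborhood. Integrate along this segment, and apply (10) to $(1-\vartheta)\sigma$:
$$\Lambda(\alpha)\le\Lambda\Bigl(\alpha-\int\dot\omega\,d\sigma\Bigr)+\int\dot g\,d\sigma-\vartheta c_0\|\sigma\|.\tag{16}$$

Fix $\tau\le\tau_0$ so that the coefficient $C\tau^2$ in (11) is at most $\vartheta c_0$. Take $\eta=e^{-cn}$ with $0<c<\tau^2/(C_1\Lambda_{\max})$. Proposition 8 applies as soon as $\eta\le1/4$. Then (11) and (16) give
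$$\Lambda(\alpha)\le D(0)+Ce^{-cn}.$$
Enlarging $C$ covers the remaining values of $n$. Now use (6), let $\gamma\downarrow\rho$, and take the infimum over algorithms. ∎

## Appendix B: Proof of Theorem 9

**Necessity.** Place the gain at the plant output. The closed-loop state matrices have the form $A_t-\lambda b_tc_t^{\mathsf T}$. Here $A_t$ is block triangular, with the plant's state matrix as one diagonal block. The proof of (5) did not use the accumulator, so it applies with $\delta=0$ and $\gamma=1$. The matrix $M(0)$ has the eigenvalues $p_i^n$, and hence
$$n\mathcal H\le u(0)<ng(0,\infty).$$

**Sufficiency: the characteristic polynomial.** Put
$$a(w)=\prod_i(1-p_iw),\qquad a_n(w)=\prod_i(1-p_i^nw).$$
By (14), Lemma 5 applies with $\delta=0$ and some $\beta<e^{-n\mathcal H}$. Choose $R>1$ with $\beta e^{n\mathcal H}R^r<1$, and set
$$\varphi(w)=\beta\prod_i\frac{1-p_i^nw}{1-\bar p_i^{\,-n}w/R^2},\qquad \theta=\frac{\beta-\varphi}{1-\beta\varphi}.$$
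On $|w|=R$ we have $|\varphi|=\beta e^{n\mathcal H}R^r<1$. So $\theta$ is real rational and maps $\overline{\mathbb D}$ into $\mathbb D$. Also $\theta(0)=0$, and $\theta-\beta$ vanishes at the zeros of $a_n$, with multiplicity.

Clearing the denominator of $Y(\lambda,\theta(w))$ gives a real polynomial $Z(\lambda,w)$ of degree at most $n$ in $\lambda$. It has no zero on $K\times\overline{\mathbb D}$, it satisfies $Z(\lambda,0)=1$, and $Z(0,w)=k(w)a_n(w)$ for a polynomial $k$ with $k(0)=1$.

**Sufficiency: the controller.** We have $P=P_1z^{-1}/a(z^{-1})$, where $P_1$ and $1/P_1$ are stable and causal. Let the controller cancel $P_1$. It can then prescribe $a(z^{-1})y$ as a strictly causal function of the measurement $\lambda y$.

The assumption on the powers $p_i^n$ has the following consequence. A solution of $a(z^{-1})e=0$ that vanishes at all large multiples of $n$ is zero, because it is a combination of the sequences $t^jp_i^t$.

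For a real polynomial $b$ of degree less than $r$, define polynomials $b_i$ by
$$\frac{b(w)\,a_n(w^n)}{a(w)}=\sum_{i=0}^{n-1}w^i\,b_i(w^n).$$
Then $\deg b_0<r$. If $b_0=0$, the impulse response of $b/a$ vanishes at all multiples of $n$, so $b=0$. The linear map $b\mapsto b_0$ is thus bijective, and we choose $b$ with $b_0=1$.

Let $\pi[t]=\lambda y[t-1]$ when $n\nmid t$, and $\pi[t]=0$ otherwise. Let $\chi$ be a signal supported on the multiples of $n$, to be specified below. Prescribe
$$a(z^{-1})y=a(z^{-1})\pi+b(z^{-1})\chi,$$
and put $e=y-\pi$. For any signal, write $e_i[j]=e[nj+i]$, and let $w$ act as the delay by one period. The identities that follow hold after finitely many steps, from any initial state.

Multiplying $a(z^{-1})e=b(z^{-1})\chi$ by $a_n(z^{-n})/a(z^{-1})$ gives $a_n(w)e_0=\chi_0$. Hence the signal with phases $b_i(w)e_0$ solves the same equation as $e$. It also agrees with $e$ at the multiples of $n$, so it equals $e$.

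Since $y_0=e_0$ and $y_i=e_i+\lambda y_{i-1}$, the measurements are
$$\lambda y_i=\Psi_i(\lambda,w)\,e_0,\qquad \Psi_i=\sum_{j=0}^i\lambda^{i-j+1}b_j(w),\qquad 0\le i<n.$$
Each $\Psi_i$ is divisible by $\lambda$ and is monic of degree $i+1$ in $\lambda$. Because $Z(\lambda,w)-Z(0,w)$ is divisible by $\lambda w$, there are real polynomials $k_i$ with
$$Z(\lambda,w)=k(w)a_n(w)+w\sum_{i=0}^{n-1}k_i(w)\Psi_i(\lambda,w).$$

Complete the controller by the strictly causal law
$$k(w)\chi_0=-w\sum_ik_i(w)\,\lambda y_i.$$
Then $Z(\lambda,w)e_0=0$, so $e_0$ decays exponentially for every $\lambda\in K$. The signals $e$, $y$, $\pi$ and $\chi$ are finite combinations of shifts of $e_0$, and the cancelled modes are stable. The loop is therefore internally stable. ∎
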